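# Multi-state versus binary units: size of the smallest equivalent network

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of binary threshold units needed to replace $H$ hidden $Q$-state units in a feed-forward network is studied in the worst case, for real inputs, with arbitrary depth and layer-skipping connections allowed. For equally spaced output values it is proved to lie between $H(\sqrt Q-1)$ and $2H\sqrt Q+1$. For almost every choice of output values it is instead $H(Q-1)-O(Q\log HQ)$. Both lower bounds hold for multi-state networks with one hidden layer and, for large $H$ and suitable input distributions, much smaller binary networks do hardly better than guessing. If a single wide hidden layer shares one $B$-bit activation function, the worst-case costs per unit become $\min(B,\sqrt Q)$ and $\min(B,Q)$, up to factors $O(\log^2Q)$.

## 1 Introduction

A binary perceptron applies to its field $h$ the step function $\theta(h)$, equal to $1$ for $h\ge0$ and to $0$ otherwise. A $Q$-state perceptron compares the field with thresholds $U_1<\dots<U_{Q-1}$ and answers with one of the values or 'colors' $\sigma_1<\dots<\sigma_Q$:

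$$g(h)=\sigma_1+\sum_{v=1}^{Q-1}(\sigma_{v+1}-\sigma_v)\,\theta(h-U_v). \tag{1.1}$$

A convergent learning rule for this unit, with free thresholds, was given in [Elizalde and Gómez 92]. That paper ends by raising the comparison between multi-state and binary units in multilayer networks. Its authors observe that binary hidden units can always be used, but regard this as a poor solution. Our aim is to find how many extra units it costs.

The capacity of a single multi-state unit has been studied in [Olafsson and Abu-Mostafa 88, Anthony 02]. For networks with discrete inputs, binary units are known to replace multi-state ones at polynomial cost [Obradovic and Parberry 90]. In our setting, the 'thermometer' formula (1.1) replaces each unit by $Q-1$ binary ones. For equally spaced colors, a two-stage construction developed for symmetric Boolean functions [Minnick 61, Siu et al 91] lowers this to $2\sqrt Q$.

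The difficulty lies in the lower bound, because a network need not be simulated unit by unit. In Boolean circuits, many copies of a function may cost little more than one [Uhlig 74, Paul 76]. The usual arguments leave ample room for such savings:

- Counting parameters gives at most the order $H+\sqrt{HQ}$, since $s$ binary units have about $s^2/2$ mutual connections.
- Counting decision regions [Dobkin and Lipton 79] gives at most the order $H\log Q$, since $H$ units have $Q^H$ joint states.

We prove that, for real inputs, sharing work between units saves very little in the worst case. The cost is of order $H\sqrt Q$ for equally spaced colors, even if all the units have the same thresholds. For generic colors the thermometer itself is optimal as $H\to\infty$. We know of no earlier lower bound of either order against networks of unrestricted depth.

Several ingredients have precedents. Counting the tests which are tight at a face of a polyhedron goes back to [Yao and Rivest 80]. Perturbations of widely different sizes near a vertex appear in [Grigoriev et al 96]. Rapidly growing constants and Sidon sets are used for linear circuits in [Shoup and Smolensky 96, Kumar and Volk 20]. What we add is a constraint which decision trees do not have: the point where a given set of units switches is an *affine* function of the states of the network. Such a function can reach only a few vertices of an irregular grid.

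Section 2 states the main theorem and gives the simulation. Section 3 proves the lower bound, in a form which tolerates errors. Sections 4 and 5 treat arbitrary colors and limited precision.

## 2 Binary simulation theorem

A *network* with input $\boldsymbol\xi\in\mathbb R^N$ is a finite sequence of units. Unit $j$ has the state $a_j=g_j(h_j)$, where $g_j$ is of the form (1.1) and

$$h_j=\boldsymbol\omega_j\cdot\boldsymbol\xi+\sum_{l<j}c_{jl}\,a_l+c_j. \tag{2.1}$$

All the coefficients are arbitrary real numbers. The last unit is the output and is always binary; the others are hidden. The *size* is the total number of units. Two networks are *equivalent* if their outputs agree on all of $\mathbb R^N$.

Equally spaced colors may be taken to be $0,1,\dots,Q-1$, because an affine change of the colors is absorbed in (2.1). An *$R$-network* is one in which each unit has colors $0,1,\dots,R'-1$ for some $R'\le R$. Thus 2-networks are the binary ones.

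Let $S_R(H,Q)$ be the least $s$ such that every $Q$-network with $H$ hidden units, and any number of inputs, is equivalent to an $R$-network of size at most $s$.

**Theorem 1.** For all $H\ge1$ and $Q\ge2$,

$$H(\sqrt Q-1)\le S_2(H,Q)\le 2H\sqrt Q+1. \tag{2.2}$$

More generally, for $2\le R\le Q$,

$$\tfrac12H\min\Big(\sqrt Q,\frac QR\Big)\le S_R(H,Q)\le 4H\min\Big(\sqrt Q,\frac QR\Big)+1. \tag{2.3}$$

In particular, units with up to $\sqrt Q$ equally spaced states are only a constant factor better than binary ones for this task.

**Proof of the upper bounds.** Consider one hidden unit, so that $g(h)$ is the number of thresholds not exceeding $h$. We follow the two-stage idea of [Siu et al 91].

Put $n=\lceil\sqrt Q\,\rceil$. Split the colors into $k\le n$ consecutive groups of at most $n$ colors, the last having exactly $n$. Let $0=e_1<\dots<e_k$ be the first colors of the groups. The binary units

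$$p_q=\theta(h-U_{e_q}),\qquad q=2,\dots,k,$$

identify the group containing $g(h)$. For $l=1,\dots,n-1$, put $T_{ql}=U_{\min(e_q+l,\,e_{q+1})}$ if $q<k$, and $T_{kl}=U_{e_k+l}$. Define

$$f_l=\theta\Big(h-T_{1l}-\sum_{q=2}^k(T_{ql}-T_{q-1,l})\,p_q\Big).$$

When $g(h)$ is in group $q$ we have $f_l=\theta(h-T_{ql})$, and exactly $g(h)-e_q$ of these units are active. Hence

$$g(h)=\sum_{q=2}^k(e_q-e_{q-1})\,p_q+\sum_{l=1}^{n-1}f_l. \tag{2.4}$$

This is linear in at most $2n-2\le2\sqrt Q$ binary states, so it can be substituted in all later fields. Alternatively, the thresholds can be distributed among $\lceil (Q-1)/(R-1)\rceil\le4Q/R$ units of at most $R$ states, whose outputs add up to $g(h)$. Applying either replacement to every hidden unit proves the upper bounds. ∎

## 3 Lower bound for equally spaced colors

Fix $H$ and $Q$, and let $g$ have the colors $0,\dots,Q-1$ and the thresholds

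$$U_v=\Lambda^v,\qquad \Lambda=(2HQ)^{4HQ}. \tag{3.1}$$

On inputs $\boldsymbol\xi=(\xi_0,\xi_1,\dots,\xi_H)$ we consider the *committee* and the *checkerboard*,

$$C(\boldsymbol\xi)=\theta\Big(\sum_{i=1}^Hg(\xi_i)-\xi_0\Big),\qquad P(\boldsymbol\xi)=\sum_{i=1}^Hg(\xi_i)\bmod2. \tag{3.2}$$

The committee has one hidden layer of $H$ units. The checkerboard is computed with $O(\log HQ)$ further units, which extract the binary digits of the sum in turn.

The patterns will lie near the vertices of the grid formed by the thresholds. Given $0<\eta\le1$, put

$$K=\lceil 2H^3Q/\eta\rceil,\qquad \lambda=\lceil 2Q^{HQ}/\eta\rceil,\qquad M=8H\lambda.$$

For $i=1,\dots,H$ choose, independently and uniformly,

$$v_i\in\{1,\dots,Q-1\},\quad k_i\in\{1,\dots,K\},\quad t_i\in\{1,1+\tfrac1\lambda,\dots,2-\tfrac1\lambda\},\quad b_i\in\{-1,1\},$$

and set

$$\xi_i=U_{v_i}+b_i\,t_i\,M^{-k_i},\qquad \xi_0=\sum_iv_i-\lfloor H/2\rfloor. \tag{3.3}$$

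These inputs are rational, with a number of digits polynomial in $H$, $Q$ and $1/\eta$.

The $2^H$ patterns with given $(\boldsymbol v,\boldsymbol k,\boldsymbol t)$ form a *cluster*. On a cluster $g(\xi_i)=v_i-(1-b_i)/2$. Therefore $C$ is the majority function $\theta(\sum_i b_i)$, and $P$ is the parity of the signs or its negation.

The output of any network on a cluster is a function of $\boldsymbol b$. Its *query number* $\Delta$ is the least number of signs which must be inspected, adaptively and in the worst case, to evaluate that function.

**Theorem 2.** Let $2\le R\le Q$, consider any $R$-network of size $s\le HQ$, and put $\rho=s/H$. For $1\le m\le H$, a random cluster satisfies

$$\Pr(\Delta\ge m)\le\eta+\binom Hm\left[\frac{\rho\,(R-1+s/m)}{Q-1}\right]^m. \tag{3.4}$$

**Corollary.** Probabilities below refer to the distribution (3.3), and $\rho=s/H$.

(a) Every $R$-network of size $s$ which computes $C$ exactly has $\rho(\rho+R-1)\ge Q-1$.

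(b) Every $R$-network of size $s$ agrees with $P$ with probability at most

$$\frac12+\frac\eta2+\frac12\left[\frac{\rho(\rho+R-1)}{Q-1}\right]^H. \tag{3.5}$$

(c) Let $H\to\infty$, with $Q$ fixed or not. Binary networks of size $o(H\sqrt Q)$ agree with $C$ with probability at most $\frac12+\eta+o(1)$.

We need two lemmas. For a word $u$ of length $m$ over a finite alphabet, let $E(u)$ be the vector with $m$ blocks whose $i$-th block is the unit vector of the letter $u_i$.

**Lemma 1.** Let $V$ be a set of words of length $m$. If $E(V)$ has affine dimension at most $D$, then $|V|\le(1+D/m)^m$.

**Proof.** Assume $V$ is not empty. Build $u\in V$ letter by letter, always taking the continuation shared by the most words of $V$. If $n_i$ letters were available at step $i$, then $|V|\le\prod_in_i$.

For each $i$ and each of the $n_i-1$ rejected letters, choose $u'\in V$ which agrees with $u$ before position $i$ and has that letter there. The differences $E(u')-E(u)$ belonging to step $i$ vanish in the earlier blocks and are independent in block $i$. So all the differences are independent, and $\sum_i(n_i-1)\le D$. The arithmetic-geometric mean inequality finishes the proof. ∎

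The second lemma holds for any integer thresholds $U_1<\dots<U_{Q-1}$ in (3.3). Put $D=s+m(R-2)$ and

$$\mathcal A=\{0,\dots,R-1\}^{s-1}\times\{0,\dots,HQ\}\times\{0,1\}^{m(R-2)}\subset\mathbb Z^D.$$

For $u\in\{1,\dots,Q-1\}^m$ write $z(u)=(U_{u_1},\dots,U_{u_m})$. For an affine map $L:\mathbb R^D\to\mathbb R^m$ define

$$V(L)=\{u:\ \|z(u)-L(\alpha)\|_\infty\le4/M\ \text{ for some }\alpha\in\mathcal A\},\qquad \Phi=\max_L|V(L)|.$$

**Lemma 2.** For every $R$-network of size $s\le HQ$, with $2\le R\le Q$ and $1\le m\le H$,

$$\Pr(\Delta\ge m)\le\eta+\binom Hm\frac{\rho^m\,\Phi}{(Q-1)^m}. \tag{3.6}$$

**Proof.** *Step 1: each unit has a dominant input.* Put $A_{ji}=|\omega_{ji}|M^{-k_i}$ for $1\le i\le H$. Call $\boldsymbol k$ *good* if no unit $j$ has two nonzero amplitudes $A_{ji},A_{ji'}$, $i\ne i'$, with ratio in $(1/M,M)$. For given $j,i,i'$ and $k_{i'}$, at most two values of $k_i$ produce such a ratio. Hence $\boldsymbol k$ fails to be good with probability at most $sH^2/K\le\eta/2$.

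Fix a good $\boldsymbol k$. Each unit whose amplitudes are not all zero has a dominant input $d(j)$, with

$$A_j\equiv A_{j,d(j)}\ge MA_{ji}\qquad\text{for all } i\ne d(j). \tag{3.7}$$

*Step 2: each unit reads at most one sign.* Fix also $\boldsymbol v$. Take a unit $j$ with a dominant input, one of its thresholds, and any assignment of states to the preceding units. There are at most $\sum_j(R-1)R^{j-1}<Q^{HQ}$ such triples. For each, the field minus the threshold equals

$$\beta+\sum_{i=1}^H\omega_{ji}\,b_i\,t_i\,M^{-k_i}, \tag{3.8}$$

where $\beta$ does not depend on $\boldsymbol t$ or $\boldsymbol b$.

The terms with $i\ne d(j)$ add up to at most $2HA_j/M=A_j/(4\lambda)$ in modulus. So the sign of (3.8) depends on $b_{d(j)}$ alone, unless

$$\big|\,|\beta|-A_jt_{d(j)}\big|\le A_j/(4\lambda).$$

At most one of the $\lambda$ values of $t_{d(j)}$ satisfies this inequality. Thus, outside an event of probability at most $Q^{HQ}/\lambda\le\eta/2$, it holds for no triple. We then call the cluster *regular*.

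On a regular cluster, evaluate the units in order. Once the preceding states are known and held fixed, the response of unit $j$ is either constant in $\boldsymbol b$ or a non-constant function of $b_{d(j)}$. In the second case we inspect that sign. Then (3.8) changes sign on the cluster for some threshold, and therefore

$$|\beta|\le3A_j. \tag{3.9}$$

*Step 3: reading $m$ signs locates the vertex.* Suppose a regular cluster has $\Delta\ge m$. For some $\boldsymbol b$, the above procedure inspects the signs of a set $T$ of $m$ different inputs. For each $i\in T$ choose a unit $j_i$ which inspects $b_i$, and a threshold of that unit whose offset $\beta_i$ satisfies (3.9).

Form $\alpha\in\mathcal A$ from the states $a_1,\dots,a_{s-1}$ at this $\boldsymbol b$, the integer $\xi_0$, and $R-2$ indicator bits for each $i\in T$. These bits say which threshold of $j_i$ was chosen, all of them being zero for the first threshold. The chosen threshold is then an affine function of $\alpha$.

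With $\Omega=(\omega_{j_il})_{i,l\in T}$, equation (2.1) gives

$$(\beta_i)_{i\in T}=\Omega\,z(\boldsymbol v_T)-G(\alpha).$$

The affine map $G$ depends only on $T$, the units $j_i$, and the $v_l$ with $l\notin T$.

Write any $x\in\mathbb R^T$ as $x_l=M^{-k_l}y_l$, and choose $i$ with $|y_i|$ maximal. By (3.7),

$$|(\Omega x)_i|\ge A_{j_i}(1-H/M)\,|y_i|\ge\tfrac78A_{j_i}\|y\|_\infty.$$

Thus $\Omega$ is invertible. Put $L=\Omega^{-1}G$ and take $x=z(\boldsymbol v_T)-L(\alpha)$. From (3.9) we get $\|y\|_\infty\le4$, and so $\|x\|_\infty\le4/M$. This means that $\boldsymbol v_T\in V(L)$.

*Step 4: counting.* For given $T$, $(j_i)$ and $(v_l)_{l\notin T}$, the event $\boldsymbol v_T\in V(L)$ has probability at most $\Phi/(Q-1)^m$. Let $s_i$ be the number of units with $d(j)=i$; these classes depend on $\boldsymbol k$ but not on $\boldsymbol v$. By Maclaurin's inequality, the number of choices of $T$ and $(j_i)$ is

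$$\sum_{|T|=m}\ \prod_{i\in T}s_i\le\binom Hm\rho^m.$$

Adding the probabilities excluded in Steps 1 and 2 gives (3.6). ∎

**Proof of Theorem 2.** It suffices to show that, for the thresholds (3.1), $E(V(L))$ has affine dimension at most $D$. Lemma 1 then gives $\Phi\le(R-1+s/m)^m$.

Take $D+2$ words $u^\mu\in V(L)$, with corresponding vectors $\alpha^\mu\in\mathcal A$. The vectors $(1,\alpha^\mu)\in\mathbb Z^{D+1}$ are dependent. By Cramer's rule they satisfy a nontrivial relation with integer coefficients $|n_\mu|\le(D+1)!\,(HQ)^{D+1}$. Since $D+2\le2HQ$, we have $\sum_\mu|n_\mu|<\Lambda$.

As $L$ is affine, $\sum_\mu n_\mu L(\alpha^\mu)=0$. As $4/M\le1$, it follows that

$$\Big\|\sum_\mu n_\mu z(u^\mu)\Big\|_\infty<\Lambda.$$

The $i$-th coordinate of this sum is $\sum_{v\ge1}N_{iv}\Lambda^v$, where the integers $N_{iv}$ are the entries of $\sum_\mu n_\mu E(u^\mu)$. Being a multiple of $\Lambda$, it vanishes. The first nonzero $N_{iv}$ would then be divisible by $\Lambda$, although $|N_{iv}|<\Lambda$. Hence $\sum_\mu n_\mu E(u^\mu)=0$. Together with $\sum_\mu n_\mu=0$, this is an affine dependence. ∎

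**Proof of the Corollary.** Statements (a) and (b) are trivial for $s>HQ$, so let $s\le HQ$.

(a) Majority has query number $H$: after $\lceil H/2\rceil-1$ positive and $\lfloor H/2\rfloor$ negative answers it is still undecided. Thus the left side of (3.4) is $1$ for $m=H$. The function $C$ does not depend on $\eta$, so we may let $\eta\to0$.

(b) If $\Delta<H$, some sign remains uninspected at the end of each evaluation. The network then agrees with parity on exactly half of the cluster. Apply (3.4) with $m=H$.

(c) Choose $m\to\infty$ with $m=o(H)$ and $m\ge10s/\sqrt Q$. Since $\binom Hm\le(eH/m)^m$, the right side of (3.4) is at most

$$\eta+\left[\frac{e\,(s/m)(1+s/m)}{Q-1}\right]^m\le\eta+2^{-m}.$$

On a cluster with $\Delta<m$, extend the evaluation so that it inspects exactly $m$ signs. Their sum $X$ has $\mathbb E|X|\le\sqrt m$. The sum of the other signs is independent of the answers, is symmetric, and takes each value with probability at most $(H-m)^{-1/2}$. The agreement with majority on the cluster is therefore at most $\frac12+(\sqrt m+1)/\sqrt{H-m}=\frac12+o(1)$. ∎

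**End of the proof of Theorem 1.** For $R=2$, part (a) gives $\rho\ge\sqrt Q-1$, because $(\sqrt Q-1)\sqrt Q\le Q-1$. In general, either $2\rho^2\ge Q-1$ or $2\rho(R-1)\ge Q-1$. These alternatives imply $\rho\ge\sqrt Q/2$ and $\rho\ge Q/(2R)$ respectively. ∎

The separation is already visible on small training sets. For $R=2$ and $s\le H(\sqrt Q-1)/2$, the bracket in (3.5) is at most $1/4$. Binary networks of this size have VC dimension polynomial in $H$ and $Q$ [Baum and Haussler 89]. By uniform convergence [Vapnik and Chervonenkis 71], some sample of size polynomial in $H$, $Q$ and $1/\eta$ reproduces all their error rates to within $\eta/2$. None of them classifies correctly more than a fraction $\frac12+\eta+4^{-H}$ of this checkerboard sample. This limits every constructive algorithm with binary units, including those of [Mézard and Nadal 89, Marchand et al 90].

## 4 Networks with incommensurate colors

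Formula (2.4) relies on equal spacing. We now show that without this property no appreciable saving may be possible.

Let $S_\sigma(H)$ be the least $s$ such that every network with $H$ hidden units of colors $\sigma_1<\dots<\sigma_Q$ is equivalent to a binary network of size at most $s$. Let $r$ be the dimension over $\mathbb Q$ of the span of the differences $\sigma_v-\sigma_1$.

**Theorem 3.** For every set of colors and every $H$, there is a network with one hidden layer of $H$ such units with the following property. For each $\eta>0$ there is an input distribution on which every binary network of size $s\le HQ$ agrees with it with probability at most

$$\frac12+\frac\eta2+\frac s2\left(\frac{1+s/H}{r+1}\right)^H. \tag{4.1}$$

**Corollary.** We have

$$rH-(r+1)\ln(HQ)\le S_\sigma(H)\le(Q-1)H+1. \tag{4.2}$$

In particular, $S_\sigma(H)/H\to Q-1$ as $H\to\infty$ whenever $r=Q-1$. This holds for Lebesgue-almost every set of colors, and for instance for $\sigma_v=e^v$.

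**Proof.** Let $g$ have the given colors and the thresholds $1,\dots,Q-1$. Choose real numbers $w_1,\dots,w_H$ which are linearly independent over the countable field $\mathbb Q(\sigma_1,\dots,\sigma_Q)$. The network is

$$F(\boldsymbol\xi)=\theta\Big(\xi_0-\sum_{i=1}^Hw_i\,g(\xi_i)\Big).$$

Let $I$ index $r+1$ colors which are affinely independent over $\mathbb Q$. For $\boldsymbol v\in I^H$ put $Y(\boldsymbol v)=\sum_iw_i\sigma_{v_i}$. For integers $n_\mu$ with sum zero, the two independence assumptions give

$$\sum_\mu n_\mu Y(\boldsymbol v^\mu)=0\quad\Longrightarrow\quad\sum_\mu n_\mu E(\boldsymbol v^\mu)=0. \tag{4.3}$$

Draw $\boldsymbol v$ uniformly from $I^H$, and each $\xi_i$ uniformly from $(v_i-1,v_i)$. Let $\xi_0=Y(\boldsymbol v)\pm\varepsilon$, with a fair sign. The two patterns of such a pair have different values of $F$. A binary network which separates the pair with probability $\pi$ therefore agrees with $F$ with probability at most $(1+\pi)/2$.

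If the pair is separated, let $j$ be the first unit on which the two patterns differ. Its weight on $\xi_0$ is nonzero and it switches between the two patterns. Solving for $\xi_0$, we obtain

$$\Big|Y(\boldsymbol v)-\sum_{i=1}^H\gamma_{ji}\xi_i-L_j(\boldsymbol a)\Big|\le\varepsilon. \tag{4.4}$$

Here $\boldsymbol a\in\{0,1\}^{j-1}$ lists the preceding states. The numbers $\gamma_{ji}$ and the affine function $L_j$ depend on $j$ only.

If some $|\gamma_{ji}|\ge\sqrt\varepsilon$, then (4.4) has probability at most $2\sqrt\varepsilon$ for fixed $\boldsymbol v$ and $\boldsymbol a$. All the units of this kind contribute at most $2^{HQ+1}\sqrt\varepsilon$ to $\pi$, which is below $\eta$ for small $\varepsilon$. For any other unit, (4.4) implies that $\boldsymbol v$ belongs to

$$V_j=\{\boldsymbol v\in I^H:\ |Y(\boldsymbol v)-L_j(\boldsymbol a)|\le\varepsilon'\ \text{ for some }\boldsymbol a\},\qquad\varepsilon'=\varepsilon+HQ\sqrt\varepsilon.$$

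Consequently,

$$\pi\le\eta+s\,\max_j|V_j|\,/\,|I|^H. \tag{4.5}$$

Take $s+1$ words of $V_j$. Their vectors $(1,\boldsymbol a)$ satisfy a nontrivial integer relation with $|n_\mu|\le s!$, and so

$$\Big|\sum_\mu n_\mu Y(\boldsymbol v^\mu)\Big|\le(s+1)!\,\varepsilon'.$$

Since $s\le HQ$, the left side ranges over a finite set which does not depend on the binary network. For small enough $\varepsilon$ it must therefore vanish. By (4.3), $E(V_j)$ has affine dimension less than $s$. Lemma 1 gives $|V_j|\le(1+s/H)^H$, and (4.1) follows.

The upper bound in (4.2) is (1.1), and it shows that an optimal simulation has $s\le HQ$. For such a simulation, (4.1) with $\eta\to0$ yields

$$1+\frac sH\ge(r+1)\,s^{-1/H}\ge(r+1)\Big(1-\frac{\ln(HQ)}H\Big),$$

which is the lower bound. ∎

## 5 Activation functions of limited precision

The preceding examples use finely specified thresholds or colors. For a wide layer with a common activation function we can say how much precision is needed. Logarithms in this section are to base 2.

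For an integer $B\ge\log Q$, call an activation function *$B$-bit* if its thresholds are integers in $[1,2^B)$ and its colors are integers in $[0,2^B)$. Inputs, weights and biases remain real. Consider the networks with one hidden layer of $H$ units sharing a $B$-bit activation function. Let $S^{\rm any}$ be the worst-case size of the smallest equivalent binary network, and $S^{\rm eq}$ the same quantity when the colors are $0,\dots,Q-1$.

**Theorem 4.** There is an absolute constant $c$ such that, for all $Q\ge2$, all $B\ge\log Q$ and all $H$ large enough in terms of $Q$,

$$\frac{\min(B,\sqrt Q)}{32\log^2Q}\le\frac{S^{\rm eq}}H\le c\,\min(B\log^2Q,\sqrt Q), \tag{5.1}$$

$$\frac{\min(B,Q)}{32\log^2Q}\le\frac{S^{\rm any}}H\le c\,\min(B\log^2Q,Q). \tag{5.2}$$

**Proof.** *Upper bounds.* In view of (1.1) and (2.4), only the bound $O(B\log^2Q)$ needs proof. We share the table of thresholds by sorting, in the spirit of [Paul 76].

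For each hidden field $h$, a cascade of $B$ binary units computes the digits of $x=\min(\max(\lfloor h\rfloor,0),2^B-1)$, and $g(h)=g(x)$. Treat these integers in batches of $Q$, as records with key $x$. Add to each batch $Q$ constant records, with key $U_{v-1}$ and color $\sigma_v$, where $U_0=0$.

Sort the records by key, placing constant records first in case of a tie. Going from left to right, let each non-constant record copy the color of its predecessor, which is $g(x)$. Then sort back by original position.

Each sort takes $O(Q\log^2Q)$ comparators [Batcher 68]. Records have $O(B)$ bits, so each comparator or copying step takes $O(B)$ AND, OR and NOT gates, and these are binary units. The colors are linear in their digits and can be fed to the output. For $H\ge Q$ the total is $O(HB\log^2Q)$.

*Lower bounds.* For a prime $q$ and $n\ge2$, there are $q$ integers in $[1,q^n)$ such that a sum of $n$ of them, with repetitions allowed, determines its terms up to order [Bose and Chowla 62]. Taking $Q\le q\le2Q$, we obtain $Q$ such integers below $2^B$ whenever $n\le B/(2\log Q)$. For $n=1$ any distinct integers will do. Assume $(HQ)^{1/H}\le\sqrt2$, and let $s=\rho H\le HQ$ be the size of an optimal simulation.

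First use $Q-1$ of these integers as the thresholds of the committee, with $n\le\sqrt Q$. We bound $\Phi$ in Lemma 2 for $R=2$ and $m=H$. Take $u^1,\dots,u^n\in V(L)$, with corresponding vectors $\alpha^\mu$. Since $4n/M<1/2$, the integer vector $\sum_\mu z(u^\mu)$ is determined by $\sum_\mu\alpha^\mu$, which has at most $(n+1)^sHQ$ possible values. Each value of $\sum_\mu z(u^\mu)$ comes from at most $(n!)^H$ tuples. Hence $\Phi^n\le(n+1)^sHQ\,(n!)^H$. An exact simulation has $\Delta=H$, so (3.6) with $\eta\to0$ gives

$$Q-1\le\sqrt2\,\rho\,n\,(n+1)^{\rho/n}. \tag{5.3}$$

Next use the $Q$ integers as the colors of the network $F$ of Section 4, with $n\le Q/2$. The derivation of (4.5) did not use (4.3), so it applies with $I=\{1,\dots,Q\}$. For small $\varepsilon$, a sum $\sum_\mu Y(\boldsymbol v^\mu)$ over $n$ words of $V_j$ is determined by $\sum_\mu\boldsymbol a^\mu$. By the independence of the $w_i$, each such sum comes from at most $(n!)^H$ tuples. Thus $|V_j|^n\le(n+1)^s(n!)^H$, and (4.5) with $\pi=1$ and $\eta\to0$ gives

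$$Q\le\sqrt2\,n\,(n+1)^{\rho/n}. \tag{5.4}$$

If $\rho\le n/(8\log(n+1))$, the right sides of (5.3) and (5.4) are below $Q/5$ and $4Q/5$ respectively, which is impossible. So in both cases $\rho\ge n/(8\log Q)$. Choose $n$ to be the largest integer allowed above, or $n=1$ if $B<2\log Q$. Then $n\ge\min(B,\sqrt Q)/(4\log Q)$ in the first case and $n\ge\min(B,Q)/(4\log Q)$ in the second. ∎

## 6 Conclusions

For real inputs and unrestricted feed-forward architectures, a hidden $Q$-state unit with free thresholds and equally spaced colors is worth $\Theta(\sqrt Q)$ binary units in the worst case. With generic colors it is worth $Q-1$ of them in the limit of many units. No amount of depth removes these costs, and on the distributions constructed here their order persists when errors are allowed. For a wide layer with a common activation function, the advantage is limited by the precision of that function.

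These results concern the size of networks. They do not supply the multilayer learning rule also sought in [Elizalde and Gómez 92], but they show how much such a rule could save.

Three questions remain open. The first is the constant in (2.2), which for large $Q$ lies between 1 and 2. The second is the cost when the inputs are confined to the lattice $\{\sigma_1,\dots,\sigma_Q\}^N$, or when their number is fixed; our examples use $H+1$ real inputs. The third concerns stability. Our hard patterns lie exponentially close to the decision boundaries, and we do not know whether units with different thresholds keep the same advantage on patterns separated by wide gaps.
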